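\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Data Curation from Privacy-Aware Agents\\ Who Randomize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Data Curation from Agents Who Randomize}
\institute{}
\maketitle

\begin{abstract}
A curator who pays only with information wants privacy-aware agents to disclose their data. For independent bits, Shahmoon, Smorodinsky and Tennenholtz found the two conditions under which truthfulness can be made the unique pure equilibrium. What if the agents randomize? Their protocols may then have an equilibrium in which nobody is ever truthful. We keep their assumptions on privacy costs and allow two or more agents with arbitrarily correlated finite data. Under the same two conditions, we make truthfulness the unique coarse correlated equilibrium, using an infinite, discontinuous protocol. Our main result concerns protocols with finite menus. Such a protocol can make truthfulness the unique mixed equilibrium if and only if the agents can pass from silence to truthfulness, changing one mixed strategy at a time, with every disclosure in use costing less than the available information is worth. We also characterize when a finite protocol can be dominance solvable, which in general is more demanding.
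\end{abstract}

\section{Introduction}

Consider several clinics that would each diagnose better with access to the records of the others. A registry, which holds some records of its own, offers to pool the data. Every clinic installs a filter that adds noise to its outgoing records, and less noise means a greater loss of privacy. The registry sees which filters were installed and decides how much of the pool each clinic gets back. It would like to leave the clinics with only one stable way to behave, namely to add no noise.

Shahmoon, Smorodinsky and Tennenholtz \cite{SST} study this problem when each party holds an independent uniform bit and all agents want to guess one Boolean function. Their main result is that truthfulness can be made the unique equilibrium exactly when no agent is \emph{fanatic} (each is willing to trade her bit for all the others) and the center is not \emph{helpless} (its own bit is worth something to somebody). The protocol can also be \emph{fair}: a truthful agent always receives everything the center knows.

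Uniqueness in that result is among pure profiles, and the restriction matters. In Example~\ref{ex:allpay} both conditions hold, yet both protocols of \cite{SST} have a mixed equilibrium in which no agent is ever truthful. We remove the restriction. Throughout there are $N\ge2$ agents, the data are finite with any joint distribution, and each agent has her own finite decision problem. As in \cite{SST}, privacy costs are continuous, vanish exactly when nothing is disclosed, and are highest at truthfulness. The center knows the instance.

First, the two conditions of \cite{SST} are necessary and sufficient for a fair protocol in which truthfulness is the unique \emph{coarse correlated} equilibrium, and hence the unique correlated, mixed and pure equilibrium (Theorem~\ref{thm:cce}). The proof is short. It exploits the continuum of strategies: away from truthfulness, some agent has no best reply.

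Second, and this is our main result, we determine what can be done without that device. Call a mixed profile \emph{affordable} if every informative strategy in use costs its owner strictly less than the information collected from the others, and from the center, is worth to her. A protocol with finite menus can make truthfulness the unique mixed equilibrium \textbf{if and only if} a sequence of affordable profiles leads from silence to truthfulness, one agent changing at a time (Theorem~\ref{thm:main}). The same criterion is exact for continuous protocols, provided every agent strictly prefers full exchange to none. It can fail when the conditions of \cite{SST} hold.

Finally, we characterize when a finite protocol can single out truthfulness by iterated strict dominance, and show that it can then be fair (Theorem~\ref{thm:ladder}). With two agents, or with totally ordered strategies, the last two criteria coincide and reduce to an iteration on $N$ numbers (Proposition~\ref{prop:ordered}). With three agents who have different decision problems they can differ (Example~\ref{ex:gap}).

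\section*{Related Work}

The closest work is \cite{SST}, from which we take the model and the notions of fanaticism, helplessness and fairness. Dependent data are raised there as an open direction. We know of no later strengthening of its characterization.

Other papers pay for data with data in different models. Karimireddy, Guo and Jordan \cite{KGJ} reward contributions with model accuracy. Hakim, Papadimitriou and Yannakakis \cite{HPY} analyze a reciprocal contract whose pure equilibria form a lattice. Liu and Rahimian \cite{LR} give conditions under which full participation in an oligopoly's sharing platform is the unique pure equilibrium. We ask instead for which instances some protocol excludes all other equilibria, mixed ones included.

Our problem is also one of unique implementation under externalities. Segal \cite{Segal} and Winter \cite{Winter} develop divide-and-conquer schemes, and Halac, Kremer and Winter \cite{HKW} require promises to be feasible off the equilibrium path, as they must be here. Our ladder protocol applies this idea together with stepwise elimination by small incentives, as in Abreu and Matsushima \cite{AM}. Example~\ref{ex:gap} shows that elimination arguments cannot give our main theorem. Destroying equilibria by denying best replies is the idea behind integer games \cite{Maskin}, and Jackson's criticism of it \cite{Jackson} motivates finite menus. Sandomirskiy and Wincelberg \cite{SW} characterize the finite games with a unique coarse correlated equilibrium.

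Technically, we are closest to Govindan and Wilson \cite{GW} and to Govindan, Laraki and Pahl \cite{GLP}, who remove equilibria by adding strategies through which a game imitates a fixed-point map. They may choose the new payoffs freely. Our center can pay only with what it has collected, and may have nothing to offer to any agent but one. We also use quadratic scoring \cite{Brier}, imitation \cite{MT}, and bets on the opponents' play, as in \cite{GT}. A fictitious player who is pushed to one end of a path or the other, much like our clock, appears in \cite{SQ}. Following equilibria along a homotopy by Browder's theorem \cite{Browder} is standard in equilibrium computation \cite{HP}.

\section{The Model}

There are $N\ge2$ agents and a center, indexed by $0$. The data $b=(b_0,\dots,b_N)$ are drawn from a known distribution on a product of finite sets. Agent $i$ has finitely many guesses $\alpha$ and a profit function $v_i(\alpha,b)$. A \emph{strategy} of agent $i$ is a stochastic matrix that turns $b_i$ into a message $m_i$ from a fixed finite set. The game runs as follows.
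\begin{enumerate}
\item The center commits to a \emph{protocol}, which assigns a random reply to each agent as a function of the strategy profile $s$, of $b_0$ and of $m=(m_1,\dots,m_N)$.
\item The agents simultaneously commit to strategies $s_i\in S_i$ and pay privacy costs $c_i(s_i)$.
\item The data are drawn, then the messages (independently given $b$), then the replies.
\item Agent $i$ sees $s$, $b_i$, $m_i$ and her reply, and guesses optimally.
\end{enumerate}

A strategy is \emph{silent} (zero-information in \cite{SST}) if all its rows are equal, and \emph{active} otherwise. The set $S_i$ is compact and connected. It contains a silent strategy, written $0$, and the \emph{truthful} strategy $t_i$, which sends $m_i=b_i$ and is active. The cost $c_i:S_i\to\mathbb R_+$ is continuous, is zero exactly on the silent strategies, and is maximal at $t_i$. By connectedness, $S_i$ has no isolated point and contains active strategies of arbitrarily small cost. Write $t=(t_1,\dots,t_N)$.

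In \cite{SST} the data are independent uniform bits, and each agent earns a constant for guessing a function $g(b)$. There $S_i$ is the square of all pairs $(p,q)$, where $p=\Pr(m_i=0\mid b_i=0)$ and $q=\Pr(m_i=0\mid b_i=1)$. We call $r=|p-q|$ the \emph{accuracy} of such a strategy. The best guess of $b_i$ from $m_i$ is right with probability $(1+r)/2$.

The \emph{reward} $R_i(s)$ is the expected profit of agent $i$, less what she could earn from $b_i$ alone. We consider protocols with Borel rewards. Up to a constant, her utility is
\[U_i(s)=R_i(s)-c_i(s_i).\]
Let $W_i(s_{-i})$ be her reward when the reply is all of $(b_0,m)$. Functions of pure profiles extend to mixed profiles by expectation, and $W_i(0)$ is the value when all other agents play $0$.

Agent $i$ is \emph{fanatic} if $c_i(t_i)>W_i(t_{-i})$. The center is \emph{helpless} if $W_i(0)=0$ for all $i$. These agree with the notions of \cite{SST}: helplessness there amounts to $W_i(0)\le c_i(s_i)$ for all $i$ and all active $s_i$, and such costs can be arbitrarily small. A protocol is \emph{fair} if a truthful agent always receives $(b_0,m)$.

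A distribution $\mu$ on profiles is a \emph{coarse correlated equilibrium} if $E_\mu U_i(s)\ge E_\mu U_i(s_i',s_{-i})$ for all $i$ and $s_i'\in S_i$. It is a \emph{mixed equilibrium} if it is also a product distribution.

\subsection{A Preliminary Result}

The following lemma lets us specify a protocol by its rewards. Its proof is in Appendix~\ref{app:reward}.

\begin{lemma}\label{lem:reward}
\begin{enumerate}
\item[(i)] $W_i$ is continuous and nonnegative. It does not decrease when a silent strategy is replaced by any strategy, or when any strategy is replaced by the truthful one.
\item[(ii)] Borel functions $R_i$ are the rewards of a protocol if and only if $0\le R_i(s)\le W_i(s_{-i})$ for all $i$ and $s$. The protocol can be chosen to add noise to each coordinate of $(b_0,m)$ separately, as required in \cite{SST}, and to add none when $R_i(s)=W_i(s_{-i})$.
\end{enumerate}
\end{lemma}

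\section{The Undercutting Protocol}

When nobody is truthful, the competitive protocol of \cite{SST} and its fair variant give $(b_0,m)$ to the agent with the strictly highest relative cost $c_i(s_i)/c_i(t_i)$, and noise to the others. This is an all-pay auction, and it can inherit the familiar mixed equilibria of such auctions \cite{BKV}.

\begin{example}\label{ex:allpay}
In the model of \cite{SST}, let $N=2$ and $g(b)=b_0\oplus(b_1\wedge b_2)$, and let a correct guess be worth $4$. An agent earns $2$ on her own. With $(b_0,m)$ she earns $3+r$, where $r$ is the other agent's accuracy. Thus $W_i=1+r$. Let accuracy $r$ cost $3r/2$. No agent is fanatic and the center is not helpless.

Put $\bar r=e^{2/3}-1<1$. Let each agent play $(r,0)$, with $r$ drawn from the density $3/(2(1+r))$ on $[0,\bar r]$. In both protocols, any strategy of accuracy $r$ then has utility
\[\int_0^{\min(r,\bar r)}(1+u)\frac{3}{2(1+u)}\,du-\frac{3r}{2}=\frac32\bigl(\min(r,\bar r)-r\bigr).\]
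This is zero on the support and negative at higher accuracies. So we have an equilibrium in which no agent is ever truthful.
\end{example}

\begin{definition}[The undercutting protocol]
If no agent is fanatic, let
\[R_i(s)=\begin{cases}
0&\text{if $s_i$ is silent},\\
W_i(t_{-i})-c_i(t_i)&\text{if $s_i\ne t_i$ is active and $s_{-i}=t_{-i}$},\\
W_i(s_{-i})&\text{otherwise}.
\end{cases}\]
\end{definition}

\paragraph{Intuition.}
A token disclosure buys all the information, so an agent who pays anything would rather pay less. The exception is a lone deviator from $t$, who loses exactly the amount that truthfulness would have cost her.

\begin{theorem}\label{thm:cce}
The following are equivalent.
\begin{enumerate}
\item[(a)] No agent is fanatic and the center is not helpless.
\item[(b)] Some protocol has $t$ as its unique pure equilibrium.
\item[(c)] Some fair protocol has $t$ as its unique coarse correlated equilibrium.
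\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (c) implies (b). In any protocol, a fanatic agent gains by moving from $t$ to silence, and helplessness makes $(0,\dots,0)$ an equilibrium. So (b) implies (a).

Assume (a). By Lemma~\ref{lem:reward}, the undercutting protocol exists and is fair. Let $Z_i(s_{-i})=W_i(s_{-i})-c_i(t_i)\mathbf 1[s_{-i}=t_{-i}]\ge0$. Then $U_i(t)=Z_i(t_{-i})$. At a profile $s\ne t$, an active agent gets $Z_i(s_{-i})-c_i(s_i)$ and a silent agent gets $0$. Hence $U_i\le Z_i$ everywhere, and $t$ is an equilibrium.

Let $\mu$ be a coarse correlated equilibrium. Deviations to active strategies with costs tending to zero give $E_\mu U_i\ge E_\mu Z_i$. So almost surely $U_i=Z_i$ for all $i$. At a profile $s\ne t$ this requires every agent to be silent, with $Z_i=0$. As $N\ge2$, we would then have $W_i(0)=Z_i=0$ for all $i$, contrary to (a). Therefore $\mu$ is concentrated on $t$.\qed
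\end{proof}

\section{The Quota Protocol}

The undercutting protocol needs infinitely many levels of disclosure, and its reward jumps at silence. This section treats protocols that avoid either feature.

A protocol is \emph{continuous} if its rewards are continuous. It is \emph{finite} if there are finite \emph{menus} $M_i\subseteq S_i$, containing $0$ and $t_i$, such that $R_i(s)=0$ whenever $s_i\notin M_i$. Every equilibrium of the game restricted to the menus is then an equilibrium of the whole game, since $0$ yields at least zero and a strategy off the menu yields at most zero.

In the finite protocols we construct, $0$ earns no reward and strategies off the menu are treated as $0$. This is feasible by Lemma~\ref{lem:reward}. Active strategies off the menu are then strictly dominated, and silent ones duplicate $0$. So it suffices to prove uniqueness on the menus.

\begin{definition}
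A finitely supported mixed profile $\sigma$ is \emph{affordable} if
\[c_i(a)<W_i(\sigma_{-i})\quad\text{for every $i$ and every active $a$ in the support of $\sigma_i$}.\]
A \emph{chain} is a sequence of affordable profiles $(0,\dots,0)=\sigma^0,\sigma^1,\dots,\sigma^K=t$ in which consecutive profiles differ in the strategy of at most one agent.
\end{definition}

The conditions of \cite{SST} concern only the two ends of a chain. A first step exists when the center is not helpless, and the last profile is affordable when no agent is fanatic, with strict inequalities.

\begin{theorem}[Main Theorem]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(a)] There is a chain.
\item[(b)] Some finite protocol has $t$ as its unique mixed equilibrium.
\item[(c)] $c_i(t_i)<W_i(t_{-i})$ for all $i$, and some continuous protocol has $t$ as its unique mixed equilibrium.
\end{enumerate}
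In (b) and (c) the protocol can be chosen so that every agent learns $b$ at $t$.
\end{theorem}

We first turn a chain into a convenient path. The proof is in Appendix~\ref{app:path}.

\begin{lemma}\label{lem:path}
Suppose there is a chain. After renaming the agents, there are finite sets $A_i$ of active strategies, a continuous path $\pi^\tau\in\prod_i\Delta(A_i\cup\{0\})$, $\tau\in[0,1]$, and $\gamma>0$ with the following properties.
\begin{enumerate}
\item[(P1)] Every $a\in A_i$ has $c_i(a)\ge\gamma$. If $\pi_i^\tau(a)>0$, then $c_i(a)+\gamma\le W_i(\pi^\tau_{-i})$.
\item[(P2)] In each $\pi^\tau$, agent $1$ and some other agent are active with probability one.
\item[(P3)] $\pi^\tau=\pi^0$ for $\tau\le1/4$. In $\pi^0$, agent $1$ plays a pure strategy $a^*$ with $c_1(a^*)+\gamma\le W_1(0)$, and all but one of the other agents play $0$.
\item[(P4)] $\pi^\tau=t$ for $\tau\ge3/4$.
\end{enumerate}
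\end{lemma}

Call agent $1$ the \emph{leader} and agents $j\ge2$ the \emph{followers}. Let $H$ be an upper bound on all the $W_i$, and put $\varepsilon=\gamma/(4H)\le1/4$. Choose an active strategy $e\in S_1$ with $c_1(e)<\varepsilon W_1(0)/2$.

For now we let active agents attach a free label to their strategies. The labels will be removed in Section~\ref{sec:exist}. A \emph{label} is a point $x=(\tau,z)$ of the cube $X=[0,1]\times\prod_{j\ge2}[0,1]^{A_j}$. Here $\tau$ is a clock, and $z_j(a)$ is a forecast of the probability that follower $j$ plays $a$. Let $D$ be the dimension of $X$. Define the \emph{score} $Q(x,y)=1-\|x-y\|_2^2/(2D)\in[1/2,1]$ and the \emph{shortfalls}
\[d_j(x)=\sum_{a\in A_j}\max\{0,\pi_j^\tau(a)-z_j(a)\},\qquad d(x)=\sum_{j\ge2}d_j(x).\]
A follower's strategy $a\in A_j$ is \emph{open at $x$} if $\pi_j^\tau(a)>0$ and $z_j(a)\le\pi_j^\tau(a)$. A strategy $a$ of the leader is \emph{open at $x$} if $\pi_1^\tau(a)>0$ and
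\begin{equation}\label{eq:open}
\sum_{j\ge2}d_j(x)\Bigl[W_j(a,\pi^\tau_{-1j})-W_j(\pi^\tau_{-j})+\frac\gamma2\Bigr]\ge0,
\end{equation}
where the subscript $-1j$ omits agents $1$ and $j$. For $\tau\le1/4$ the leader has exactly one open strategy, $a^*$. For $\tau\ge3/4$ each agent $i$ has exactly one, $t_i$.

\begin{definition}[The quota protocol, with labels]
Let $1/h$ be a positive integer, and let $X_h$ consist of the labels whose coordinates are multiples of $h$. In the game $G_h$, the leader chooses $0$ or a pair in $(A_1\cup\{e\})\times X_h$. Follower $j$ chooses $0$ or a pair in $A_j\times X_h$. Choosing $0$ earns no reward. Let $s$ be the profile without its labels.

If some follower is active, let $y$ be the label of the active follower with the lowest index. The leader's strategies that are open at $y$ are \emph{approved}, and $\theta=\mathbf1[d(y)<\varepsilon/2]$. If no follower is active, only $a^*$ is approved, and $\theta=0$. Put $T=\bigl(\theta,(\mathbf1[s_j=a])_{j\ge2,\,a\in A_j}\bigr)\in X_h$. The leader's reward from $(a,x)$ is
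\[\bigl(W_1(s_{-1})-\varepsilon W_1(0)\bigr)\mathbf1[a\text{ is approved}]+\varepsilon W_1(0)\,Q(x,T).\]
When the leader's label is $x$, follower $j$'s reward from $(a,y_j)$ is
\[W_j(s_{-j})\bigl((1-\varepsilon)\mathbf1[a\text{ is open at }x]+\varepsilon Q(y_j,x)\bigr).\]
It is zero if the leader chooses $0$.
\end{definition}

Each agent's reward lies between $0$ and $W_i(s_{-i})$. The leader never chooses $0$ in equilibrium, because every pair $(e,x)$ gives her positive utility.

\paragraph{Intuition.}
The center can always pay the leader a little, and it pays her to forecast the followers' play. The followers repeat her forecast, so the center can use their copy to steer her strategy without biasing the forecast. The clock sets a quota $\pi_j^\tau(a)$ for each strategy of each follower, and overuse closes the strategy. A follower stays below her quota only if she lacks information, and \eqref{eq:open} directs the leader to supply such followers. This rules out a small positive shortfall. A large shortfall sends the clock to $0$, where there is no shortfall. So the shortfall is zero, which sends the clock to $1$.

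\subsection{Uniqueness}

Let $x^t\in X_h$ be the label with $\tau=1$ and $z_j(a)=\mathbf1[a=t_j]$. Let $\omega$ be the profile in which every agent $i$ chooses $(t_i,x^t)$.

\begin{lemma}[Uniqueness]\label{lem:unique}
The profile $\omega$ is a strict equilibrium of $G_h$, with rewards $W_i(t_{-i})$. For all sufficiently small $h$ it is the only mixed equilibrium.
\end{lemma}

\begin{proof}
At $\omega$ we have $T=x^t$, and agent $i$ has reward $W_i(t_{-i})$ and utility at least $\gamma$. Changing only her label lowers her score. Changing her strategy leaves her a reward of at most $\varepsilon H=\gamma/4$. So $\omega$ is strict.

Suppose that $G_h$ has an equilibrium other than $\omega$ along a sequence $h\to0$. Let $\sigma^h$ be the mixed profile obtained from it by forgetting the labels. A label is \emph{in use} if some agent chooses it with positive probability. Below, ``eventually'' means for all small enough $h$ in the sequence.

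\smallskip\noindent\emph{Step 1: the labels agree.}
The leader's expected utility from $(a,x)$ is $L_h(a)+\varepsilon W_1(0)E[Q(x,T)]$, where
\[L_h(a)=E\bigl[(W_1(s_{-1})-\varepsilon W_1(0))\mathbf1[a\text{ is approved}]\bigr]-c_1(a).\]
The approved set and $T$ depend only on the followers' choices. So she uses only maximizers of $L_h$, and only labels that are nearest points of $X_h$ to $E[T]$.

If follower $j$ uses a pair $(a,y_j)$, then $W_j(\sigma^h_{-j})\ge c_j(a)>0$. Her label minimizes $E[W_j(s_{-j})\|y_j-x\|_2^2]$, so it is a nearest point of $X_h$ to a weighted mean of the leader's labels. Hence all labels in use are within $h\sqrt D$ of $E[T]$.

Pass to a subsequence with $\sigma^h\to\sigma$ and $E[T]\to x^*=(\tau,z)$. Then $\tau=\lim E[\theta]$ and $z_j(a)=\sigma_j(a)$, and the labels in use converge uniformly to $x^*$. Write $d_j=d_j(x^*)$ and $d=d(x^*)$.

\smallskip\noindent\emph{Step 2: the quotas are respected.}
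Suppose $\sigma_j(a)>\pi_j^\tau(a)$ for a follower $j$ and some $a\in A_j$. Eventually $a$ is open at no label in use, and so yields at most $\gamma/4-c_j(a)<0$. It is then not played, a contradiction. Therefore $\sigma_j(a)\le\pi_j^\tau(a)$ on $A_j$, and $d_j=\sigma_j(0)-\pi_j^\tau(0)$ is the total variation distance between $\sigma_j$ and $\pi_j^\tau$.

Consequently, replacing $\sigma_j$ by $\pi_j^\tau$ for any set of followers changes each $W_i$ by at most $dH$. Also, by (P2), the probability under $\sigma$ that no follower is active is at most $d$.

Suppose $d_j>0$. Then $\sigma_j(0)>0$, so eventually $j$ has equilibrium utility zero. Some $a\in A_j$ has $\sigma_j(a)<\pi_j^\tau(a)$, and eventually this $a$ is open at every label in use. It cannot give positive utility, so in the limit $(1-\varepsilon)W_j(\sigma_{-j})\le c_j(a)$. With (P1) this gives
\begin{equation}\label{eq:short}
d_j>0\quad\Longrightarrow\quad W_j(\sigma_{-j})\le W_j(\pi^\tau_{-j})-\frac{3\gamma}4 .
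\end{equation}

\smallskip\noindent\emph{Step 3: $0<d<\varepsilon$ is impossible.}
In this case $dH<\gamma/4$. At $x^*$, the left side of \eqref{eq:open} has mean $d\gamma/2>0$ when $a$ is drawn from $\pi_1^\tau$. So some $\hat a$ with $\pi_1^\tau(\hat a)>0$ satisfies \eqref{eq:open} strictly. Eventually $\hat a$ is open at every label in use, and is thus approved whenever a follower is active. By Step 2 and (P1),
\[\liminf L_h(\hat a)\ge W_1(\sigma_{-1})-\varepsilon H-dH-c_1(\hat a)\ge\gamma-\frac\gamma4-2dH>\frac\gamma4 .\]
A strategy $a$ that violates \eqref{eq:open} at $x^*$ is eventually open at no label in use, so $\limsup L_h(a)\le dH<\gamma/4$. Hence every strategy in the support of $\sigma_1$ satisfies \eqref{eq:open} at $x^*$. Averaging,
\[\sum_{j\ge2}d_j\Bigl[W_j(\sigma_1,\pi^\tau_{-1j})-W_j(\pi^\tau_{-j})+\frac\gamma2\Bigr]\ge0 .\]
But whenever $d_j>0$, \eqref{eq:short} gives
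\[W_j(\sigma_1,\pi^\tau_{-1j})\le W_j(\sigma_{-j})+dH<W_j(\pi^\tau_{-j})-\frac\gamma2 .\]
So the sum is negative, a contradiction.

\smallskip\noindent\emph{Step 4: $d\ge\varepsilon$ is impossible.}
In this case every label $y$ in use eventually has $d(y)>\varepsilon/2$. Then $\theta=0$ with probability one, so $\tau=0$. Eventually all clocks in use are below $1/4$, and the approved set is $\{a^*\}$ with probability one. By (P3), $L_h(a^*)\ge3\gamma/4$, while $L_h$ is negative elsewhere. So $\sigma_1=a^*$. Let $j$ be the follower who is active in $\pi^0$. By Step 2 the other followers play $0$ in $\sigma$ and have no shortfall. Thus $\sigma_{-j}=\pi^0_{-j}$ and $d_j=d>0$, contradicting \eqref{eq:short}.

\smallskip\noindent\emph{Step 5: $d=0$ forces $\omega$.}
Now $\sigma_{-1}=\pi^\tau_{-1}$, so the probability that some follower is active tends to one. Eventually every label $y$ in use has $d(y)<\varepsilon/2$. Hence $\tau=1$ and $\sigma_{-1}=t_{-1}$. Eventually all clocks in use exceed $3/4$, where the open strategies are the truthful ones.

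It follows that $\liminf L_h(t_1)\ge3\gamma/4$, while $L_h(a)\to-c_1(a)<0$ for $a\ne t_1$. So eventually the leader plays $t_1$ with probability one, and $\sigma=t$. For follower $j$, the strategy $t_j$ yields at least $(1-\varepsilon)W_j(\sigma^h_{-j})-c_j(t_j)$, which is eventually positive. Her other strategies yield at most zero. So eventually $\sigma^h=t$ exactly. Then $T=x^t$ with probability one, and by Step 1 the leader, and therefore each follower, uses only the label $x^t$. The equilibrium is $\omega$, a contradiction.\qed
\end{proof}

\subsection{Existence}\label{sec:exist}

We now pass from the labelled game to protocols of the model. The label is encoded in a slight perturbation of the strategy.

\begin{lemma}[Existence]\label{lem:exist}
If there is a chain, there are a finite protocol and a continuous protocol, each with $t$ as its unique mixed equilibrium and with $R_i(t)=W_i(t_{-i})$ for all $i$.
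\end{lemma}

\begin{proof}[Finite protocol]
Fix $h$ as in Lemma~\ref{lem:unique}. At every profile of $G_h$, write agent $i$'s reward as $\rho_iW_i$ with $\rho_i\in[0,1]$, taking $\rho_i=0$ when the reward is zero. Fix $\eta>0$. The active strategies form an open subset of $S_i$, which has no isolated point. So we can represent agent $i$'s pairs $(a,x)$ by distinct active strategies, each within distance $\eta$ of its $a$, with $t_i$ representing $(t_i,x^t)$. These strategies and $0$ form her menu. At a profile of representatives, give her the same fraction $\rho_i$ of the actual value of $W_i$. At $t$ this fraction is $1$.

As $\eta\to0$, the payoffs of this game converge to those of $G_h$. Any sequence of its equilibria therefore converges to $\omega$. Since $\omega$ is strict, for small $\eta$ each $\omega_i$ is the only best reply throughout a fixed neighborhood of $\omega$. So for small $\eta$ the unique equilibrium is the representative of $\omega$, which is $t$.\qed
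\end{proof}

\begin{proof}[Continuous protocol]
Let $R$ be the finite protocol just built. Around the active strategies in each menu take disjoint closed balls of radius $\nu>0$ that contain no silent strategy. For $s_i$ in the ball around $a$, put $w(s_i)=1-\|s_i-a\|/\nu$. Let $\hat s_i$ be the lottery that gives $a$ with probability $w(s_i)$ and $0$ otherwise. Outside the balls put $\hat s_i=0$. For $s_i$ in the ball around $a$, define
\[\psi(s_i)=w(s_i)\min\Bigl\{1,\frac{c_i(s_i)}{c_i(a)}\Bigr\},\qquad
R_i'(s)=\psi(s_i)\min\{R_i(a,\hat s_{-i}),W_i(s_{-i})\}.\]
Let $R_i'(s)=0$ for all other $s_i$. These rewards are feasible and continuous. They agree with $R$ when every strategy is silent or on the menu.

An active strategy outside the balls is strictly dominated by $0$. If $s_i\ne a$ lies in the ball around $a$, then $\psi(s_i)c_i(a)<c_i(s_i)$, so the new utilities satisfy $U_i'(s_i,s_{-i})<\psi(s_i)U_i'(a,s_{-i})$. Thus $s_i$ is strictly dominated by a lottery over $a$ and $0$. The two protocols therefore have the same mixed equilibria.\qed
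\end{proof}

\subsection{Optimality}

It remains to show that a chain is necessary. We use Browder's theorem \cite{Browder}: if $Y$ is a nonempty compact convex subset of a Euclidean space and $f:[0,1]\times Y\to Y$ is continuous, then $\{(\lambda,y):f(\lambda,y)=y\}$ has a connected subset that meets both $\{0\}\times Y$ and $\{1\}\times Y$.

\begin{lemma}[Optimality]\label{lem:opt}
Each of (b) and (c) in Theorem~\ref{thm:main} implies that there is a chain.
\end{lemma}

\begin{proof}
First, $c_i(t_i)<W_i(t_{-i})$ holds in case (b) too. Otherwise $t_i$ never gives positive utility. An equilibrium of the game on the menus with $t_i$ deleted would then be a non-truthful equilibrium of the protocol.

Let $M_i$ be the menu in case (b), and $M_i=S_i$ in case (c). Choose increasing finite sets $M_i^n\subseteq M_i$ that contain $0$ and $t_i$ and have dense union. Let $\Gamma(n,\lambda)$ be the game on these sets with utilities $\lambda R_i-c_i$.

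We claim that for some $n\ge2$, every equilibrium $\sigma$ of $\Gamma(n,1-1/n)$ satisfies
\begin{equation}\label{eq:top}
W_i(\sigma_{-i})>c_i(t_i)\quad\text{for all }i.
\end{equation}
If not, choose a violating equilibrium for each $n$ and pass to a weakly convergent subsequence. The utilities are continuous on the compact set $\prod_iM_i$. So the limit withstands a dense set of deviations in each $M_i$, and hence all of them. It is thus an equilibrium of the protocol, and equals $t$. By continuity of $W_i$, \eqref{eq:top} holds far along the subsequence, a contradiction. Fix such an $n$ and let $\lambda^*=1-1/n$.

Nash's map \cite{Nash} is jointly continuous in the payoffs and the mixed profile, and its fixed points are the equilibria. Browder's theorem therefore gives a connected set $C$ of profiles, each an equilibrium of $\Gamma(n,\lambda)$ for some $\lambda\in[0,\lambda^*]$, that contains an equilibrium $\sigma'$ for $\lambda=0$ and an equilibrium $\sigma''$ for $\lambda=\lambda^*$.

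An active strategy $a$ used by agent $i$ in $\sigma\in C$ does at least as well as $0$, so $c_i(a)\le\lambda^*W_i(\sigma_{-i})$. There are finitely many strategies and $\lambda^*<1$. Hence there is a single $\zeta>0$ with $c_i(a)+\zeta\le W_i(\sigma_{-i})$ for all such $i$, $a$ and $\sigma$.

Measure the distance between profiles by the largest total variation distance between their components. Choose $\delta>0$ so that each $W_i$ differs by less than $\zeta$ at profiles within distance $\delta$. Since $C$ is connected, a finite sequence in $C$ leads from $\sigma'$ to $\sigma''$ in steps of length at most $\delta$. Carry out each step one agent at a time. An intermediate profile is within $\delta$ of both ends of its step, and each of its components comes from one of them. So it is affordable.

The profile $\sigma'$ uses only silent strategies, so it can be reached from $(0,\dots,0)$ through affordable profiles. From $\sigma''$, switch the agents to truthfulness one by one. No $W_i$ decreases and no strategy costs more than $t_i$, so these profiles are affordable by \eqref{eq:top}.\qed
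\end{proof}

A chain ends at $t$, so it implies $c_i(t_i)<W_i(t_{-i})$ for all $i$. Theorem~\ref{thm:main} now follows from Lemmas~\ref{lem:exist} and~\ref{lem:opt}, with Lemma~\ref{lem:reward}(ii) giving its last sentence.

\section{Beyond Equilibrium - The Fair Ladder Protocol}

The center may not want to assume that agents predict one another correctly. Call a finite protocol \emph{dominance solvable} if iterated elimination of strictly dominated strategies from the menus leaves only $t$. Domination by mixed strategies is allowed.

\begin{definition}
A \emph{ladder} is a sequence of pure profiles $(0,\dots,0)=s^0,\dots,s^K=t$ such that, whenever $s_i^k$ is active,
\[c_i(s_i^k)<W_i\bigl((s_j^{k_j})_{j\ne i}\bigr)\quad\text{for all choices of }k_j\in\{k-1,\dots,K\}.\]
\end{definition}

\begin{theorem}\label{thm:ladder}
A dominance solvable finite protocol exists if and only if there is a ladder. In that case it can be chosen fair.
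\end{theorem}

\begin{proof}[Direction 1]
Take a dominance solvable protocol. Let $M_i^k$ be the set that survives $k$ rounds of simultaneous elimination. Let $s_i^k$ be a cheapest element of it, with $s_i^0=0$. Fix $k\ge1$ and $s_{-i}\in\prod_{j\ne i}M_j^{k-1}$. Every best reply to $s_{-i}$ in $M_i$ survives $k$ rounds. If $s_i^k$ is active, then $0\notin M_i^k$, so $0$ is not a best reply. A best reply $a$ then has positive utility, and $c_i(s_i^k)\le c_i(a)<W_i(s_{-i})$. The sets $M_j^k$ decrease in $k$, so we have a ladder.\qed
\end{proof}

\begin{proof}[Direction 2]
Given a ladder, replace all silent strategies by $0$. Then replace each $s_i^k$ by the cheapest of $s_i^k,\dots,s_i^K$, taking the last in case of a tie. The result is again a ladder, and now an agent's cost strictly increases whenever her strategy changes. Let $M_i^k=\{s_i^k,\dots,s_i^K\}$, and take $M_i^0$ as the menu. The \emph{rank} of a strategy is the first index at which it appears. Choose $\eta>0$ with $K\eta$ below the slack of every ladder inequality.

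A truthful agent always gets the full reward $W_i(s_{-i})$. An active $a\ne t_i$ of rank $k$ gets $c_i(a)+k\eta$ if every other agent $j$ plays in $M_j^{k-1}$. All other rewards are zero. The ladder inequalities make this feasible, and it is fair.

Suppose the remaining strategies are the sets $M_j^{k-1}$. If $s_i^{k-1}\ne s_i^k$, then $s_i^k$ has rank $k$ and yields at least $k\eta$. The strategy $s_i^{k-1}$ is not truthful and yields at most $(k-1)\eta$, so it is strictly dominated. Eliminating these strategies leaves the sets $M_j^k$. By induction only $t$ remains.\qed
\end{proof}

Call an instance \emph{ordered} if each $S_j$ has a total preorder in which every $W_i$, $i\ne j$, is nondecreasing, whatever the remaining agents play. Every instance with two agents is ordered, by the value of a strategy to the other agent. So is every instance in which each $S_j$ is totally ordered by garbling, as with randomized response. Define \emph{budgets} by $\beta_i^0=0$ and
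\[\beta_i^{k+1}=\sup\bigl\{W_i(s_{-i}):\text{each }s_j\text{ is silent or has }c_j(s_j)<\beta_j^k\bigr\}.\]

\begin{proposition}\label{prop:ordered}
In an ordered instance the following are equivalent: there is a ladder; there is a chain; for some $K$, $\beta_i^K>c_i(t_i)$ for all $i$.
\end{proposition}

The proof is in Appendix~\ref{app:ordered}. The next two examples show that the criteria of our three theorems are all different.

\begin{example}
In Example~\ref{ex:allpay}, let accuracy $r$ cost $f(r)$, where $f$ is continuous and strictly increasing and $f(0)=0$. The conditions of Theorem~\ref{thm:cce} say that $f(1)\le2$. Those of Theorems~\ref{thm:main} and~\ref{thm:ladder} say that
\[f(r)<1+r\quad\text{for all }r\in[0,1].\]
Indeed, if this holds, then $s_i^k=(k/K,0)$ is a ladder for large $K$. If instead $f(r)\ge1+r$ for some $r$, induction gives $\beta_i^k\le f(r)\le f(1)$ for all $k$.

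Thus the cost $3r/2$ of Example~\ref{ex:allpay} admits a fair, dominance solvable protocol. The cost $1.9\,r^{1/4}$ satisfies the conditions of \cite{SST} strictly, but violates the inequality at $r=1/4$. For this cost, every finite protocol and every continuous protocol has a non-truthful mixed equilibrium.
\end{example}

\begin{example}\label{ex:gap}
Let $N=3$, with independent uniform bits and the strategy sets of \cite{SST}. Agent $1$ earns $1$ for guessing $b_0$ and a further $2$ for guessing $b_2\oplus b_3$. Agent $2$ may abstain or bet that $b_1=0$, winning $1$ or losing $3$. Agent $3$ has the same bet on $b_1=1$. Accuracy $r$ costs $r$ to agent $1$ and $r/20$ to the others. Note that $W_1=1/2$ when agent $2$ or agent $3$ is silent, and $W_1(t_{-1})=3/2$.

There is a chain. First agent $1$ moves to the even lottery over $(2/5,0)$ and $(1,3/5)$, each costing $2/5<1/2$. Her message then proves $b_1=0$ with probability $1/10$, and likewise for $b_1=1$. So $W_2,W_3\ge1/10$, and agents $2$ and $3$ can become truthful in turn. Agent $1$ follows.

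There is no ladder. In a ladder, let $k$ be the first index at which agent $1$ has accuracy at least $1/2$. Then $W_1(s^{k-1}_{-1})>1/2$, so agents $2$ and $3$ are both active in $s^{k-1}$. Hence $W_2$ and $W_3$ are positive there. So one of the two messages of $s_1^{k-1}$ gives $b_1=0$ a posterior above $3/4$, and the other does the same for $b_1=1$. Then $b_1$ can be guessed with probability above $3/4$, and $s_1^{k-1}$ has accuracy above $1/2$. This contradicts the choice of $k$.
\end{example}

\section{Future Work}

Three questions about finite protocols remain open.
\begin{itemize}
\item For a unique correlated equilibrium, a ladder is sufficient and a chain is necessary. We do not know the exact criterion.
\item The quota protocol gives everybody the full data in equilibrium, but it is not fair. Does every chain yield a fair finite protocol with a unique mixed equilibrium?
\item Our menus depend on the cost functions and may be large. It would be useful to know how small they can be, and what is possible when costs are private.
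\end{itemize}

\appendix

\section{A Preliminary Result}\label{app:reward}

\begin{proof}[Lemma~\ref{lem:reward}]
An agent can simulate any garbling of her information, so garbling cannot raise her optimal profit. In particular she can simulate $m_i$ from $b_i$, which is why $W_i$ does not depend on $s_i$. Her optimal profit is a finite sum, over her observations, of maxima of finitely many polynomials in the entries of $s_{-i}$. So it is continuous. A silent strategy is a garbling of every strategy, and every strategy is a garbling of the truthful one. She can also ignore her reply, so rewards are nonnegative. This proves (i).

Every reply is a garbling of $(b_0,m)$, so $0\le R_i\le W_i$. Conversely, fix $i$ and $s$. Let the center forward each coordinate of $(b_0,m)$ independently with probability $\phi$, and otherwise substitute a uniformly random symbol. The reward is continuous in $\phi$. It is $0$ at $\phi=0$ and $W_i(s_{-i})$ at $\phi=1$. Take the largest $\phi$ at which it equals $R_i(s)$.\qed
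\end{proof}

\section{The Quota Protocol}\label{app:path}

\begin{proof}[Lemma~\ref{lem:path}]
Replace all silent strategies in the chain by $0$, and condition each $\sigma_i^k\ne0$ on being active. No $W_i$ decreases and no active strategy enters a support, so we still have a chain. Each $\sigma_i^k$ is now either $0$ or active with probability one.

Let agent $1$ be the first to become active, and let $a'$ be in her support at that step. Then $c_1(a')<W_1(0)$, so she can afford $a'$ against any profile. Replace $\sigma_1^k$ by $a'$ wherever it is $0$. All profiles remain affordable, and consecutive ones still differ in at most one agent.

Let $k<K$ be the last index at which agents $2,\dots,N$ all play $0$, and let $j$ be the agent who becomes active at $k+1$. Choose $a^*$ in the support of $\sigma_1^k$ to maximize $W_j(a^*,0,\dots,0)$. Affordability of $\sigma^k$ gives $c_1(a^*)<W_1(0)$. Let $\pi^0$ be $\sigma^{k+1}$ with agent $1$'s strategy replaced by $a^*$. This does not lower $W_j$, so $\pi^0$ is affordable.

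Let $A_i$ consist of the active strategies that agent $i$ uses in $\pi^0,\sigma^{k+1},\dots,\sigma^K$. Choose $\gamma>0$ no larger than any of their costs, any affordability slack in these profiles, or $W_1(0)-c_1(a^*)$. Join the profiles by line segments, and parametrize the path so that it is constant on $[0,1/4]$ and on $[3/4,1]$. This gives (P3) and (P4).

Along a segment one agent moves. Her $W_i$ is constant, and her support lies in the union of her supports at the two ends. Every other agent has a constant support and an affine $W_i$. This gives (P1). At each end of a segment, agent $1$ and some other agent are active with probability one. Among agents $2,\dots,N$, either one who does not move is active throughout, or the mover is active at both ends and hence throughout. This gives (P2).\qed
\end{proof}

\section{Ordered Instances}\label{app:ordered}

\begin{proof}[Proposition~\ref{prop:ordered}]
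A ladder becomes a chain when we pass from each $s^{k-1}$ to $s^k$ one agent at a time.

The budgets are nondecreasing in $k$, by induction. In a chain, every active strategy in the support of $\sigma_i^k$ costs less than $\beta_i^k$. This also follows by induction, since the agent who moves at step $k+1$ faces $W_i(\sigma^k_{-i})\le\beta_i^{k+1}$. At $k=K$ we get $c_i(t_i)<\beta_i^K$ for all $i$.

Finally, suppose $c_i(t_i)<\beta_i^K$ for all $i$. Starting from $s^K=t$, we define profiles backwards so that each $s_i^k$ is silent or costs less than $\beta_i^k$. For every active $s_i^{k+1}$, the definition of $\beta_i^{k+1}$ gives a profile of the other agents, within the budgets $\beta^k$, at which $W_i>c_i(s_i^{k+1})$. Let $s_j^k$ be a highest strategy, in the preorder, among those that agent $j$ uses in these profiles, or $0$ if there is none. Then $c_i(s_i^{k+1})<W_i(s^k_{-i})$ for every active $s_i^{k+1}$, and $s^0$ is silent.

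For $k<K$, let $\tilde s_j^k$ be a highest strategy among $s_j^0,\dots,s_j^k$, and let $\tilde s^K=t$. An active $\tilde s_i^k$ equals $s_i^l$ for some $1\le l\le k$. For $k_j\ge k-1$, the strategy $\tilde s_j^{k_j}$ is truthful or at least as high as $s_j^{l-1}$. Hence
\[c_i(\tilde s_i^k)<W_i(s^{l-1}_{-i})\le W_i\bigl((\tilde s_j^{k_j})_{j\ne i}\bigr).\]
Replacing silent strategies by $0$ changes no value of any $W_i$, and gives a ladder.\qed
\end{proof}

\end{document}
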